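\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Pbar}{\overline{\mathbb{P}}}
\newcommand{\qbar}{\bar q}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Mcov}{\mathfrak{M}_{\mathrm{cov}}}
\newcommand{\Mpush}{\mathfrak{M}_{\mathrm{push}}}
\newcommand{\Alg}{\mathsf{Alg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
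\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Prog}{\mathrm{Prog}}
\newcommand{\plan}{\mathrm{plan}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tlO}{\widetilde{\mathcal{O}}}
\newcommand{\pihat}{\widehat{\pi}}

\begin{document}

\title{\textbf{Reward-Free Exploration without Function Approximation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reward-free exploration is well understood in tabular MDPs. In large state spaces, existing guarantees rely on features, decoders, models or value functions that are shared by all the rewards of interest. We show that no such assumption is needed in order to do as well as reward-aware learning. It suffices to bound the \emph{total significance} $C$ of the states, also known as coverability. For any prior over such MDPs, we give an algorithm that explores for $\mathcal{O}(nB/\epsilon^2)$ episodes without rewards. Afterwards, for \emph{every} reward function, \emph{no} algorithm given $n$ further episodes can improve on its policy by more than $\epsilon$ in posterior expectation. Here $B=(CH/\epsilon)^{\mathcal{O}(\log H)}(A+\log S)$, regardless of the complexity of the prior and of the rewards. We also prove a prior-free counterpart: in any such MDP, solving $\mathcal{O}(B/\epsilon^2)$ tasks from an arbitrary task distribution suffices to solve new tasks equally well, on average and up to $\epsilon$, with no further interaction.

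For low-rank MDPs, Block MDPs with exogenous noise, and more generally under pushforward coverability, we obtain $B=\tlO(CH(A+\log S))$. We give an $\Omega(nCAH)$ lower bound, which is nearly matching in this case at constant accuracy. We also show that the cost is exponential if the environment and the reward are both worst-case.
\end{abstract}

\section{Introduction}

An agent that faces many tasks in one environment should not have to explore it again for each of them. \citet{jin2020} formalized this goal as \emph{reward-free exploration}. The agent first collects trajectories with no reward signal, and must then plan for whichever reward it is given. For a tabular MDP with $S$ states, $A$ actions and horizon $H$, they showed that the cost is $\widetilde{\Theta}(S^2A/\epsilon^2)$ episodes, up to factors of $H$. Their analysis is built on the \emph{significance} $\lambda(s)$ of a state, which is the largest probability with which any policy visits it. They closed by asking how significance and coverage should be generalized beyond the tabular setting.

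The answers so far have gone through function approximation. One assumes that the dynamics are linear in some features, or that a small class contains the true decoder or the true model, or that a value class is closed under Bellman backups for all rewards. A new exploration algorithm is then designed for each assumption. The shared class is what carries experience from one task to the next. Without it, it is not clear that anything carries over: states need never repeat, and each task may be learnable for a different reason. This leads us to ask:

\begin{center}
\textbf{Can exploring once replace learning every task, without any function class?}
\end{center}

Without a function class, even a single task can be impossible to solve. The natural benchmark is therefore the best that a reward-aware learner can achieve with a budget of $n$ episodes. Whenever a task is learnable with that budget, for whatever reason, this benchmark is near-optimality.

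\paragraph{Our Contributions.}
We answer the question positively. The parameter that replaces the number of states is the total significance $C=\max_h\sum_{s\in\cS_h}\lambda(s)$, where $\cS_h$ is the set of states at step $h$. The size of the state space enters only through $\log S$, the length of one observation.

First, we give a reward-free algorithm for an arbitrary prior over environments (Theorem~\ref{thm:main}). It stops after $\mathcal{O}(nB/\epsilon^2)$ episodes, where $B$ is quasi-polynomial in $C,H,1/\epsilon$ and linear in $A+\log S$. At that point, for all rewards simultaneously, $n$ episodes of task-specific learning would gain at most $\epsilon$. The learned model can also stand in for the environment: any online algorithm can be run inside it, with a guarantee in total variation.

Second, we remove the prior (Theorem~\ref{thm:freq}). For a worst-case environment, running any RL algorithm as a black box on $\mathcal{O}(B/\epsilon^2)$ random tasks yields a planner that matches that algorithm on new tasks from the same distribution. The same number of runs serves an arbitrarily long sequence of adaptively engineered rewards, on average over the sequence.

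Third, under the stronger condition of pushforward coverability, $B=\tlO(CH(A+\log S))$. This covers low-rank MDPs and Block MDPs with exogenous noise, with no feature class or decoder class. We show that a factor $\Omega(CAH)$ is necessary (Theorem~\ref{thm:lb}). Thus, at constant accuracy, the price of not knowing the reward in this class is $CAH$, up to logarithmic factors. Finally, we show that one of the environment and the reward must be averaged over (Theorem~\ref{thm:both}).

These results are statistical, and the algorithms are not computationally efficient. We do not know whether the quasi-polynomial bound for general $C$ can be made polynomial.

\paragraph{Technical Novelty.}
An MDP with small total significance can have exponentially many free parameters, so its transitions cannot be learned. Our key result (Theorem~\ref{thm:sketch}) is that it is nevertheless an average of objects with short descriptions, which we call \emph{sketches}. One random sketch estimates the value of any policy for any reward, with small bias and constant variance. Importance sampling does this with variance $A^H$, and a trajectory tree does it with size $A^H$. We instead sample endpoints by their significance, and connect them recursively through midpoints that are sampled by their conditional significance.

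The agent never sees a sketch. However, whenever it learns something that changes its prediction for some policy, its uncertainty about a fresh sketch decreases. That uncertainty is at most $B$ nats to begin with, however complex the environment is.

\paragraph{Related work.}
In the tabular setting, the reward-free sample complexity is now known to be $\widetilde\Theta(H^3S^2A/\epsilon^2)$ for per-step rewards in $[0,1]$ \citep{menard2021,ridel2026}. A factor of $S$ can be saved when the rewards come from a fixed class of polynomial size \citep{zhang2020,li2024}. All of these bounds are polynomial in $S$.

In large state spaces, reward-free guarantees are available for linear MDPs \citep{wang2020,wagenmaker2022}, for Block and low-rank MDPs with a realizable class \citep{misra2020,agarwal2020}, and for value classes satisfying completeness conditions \citep{chen2022}. \citet{xie2023} identified total significance with coverability, and showed that it suffices for learning one reward given a Bellman-complete value class. Closest to our setting, \citet{amortila2024} obtain reward-free exploration from coverability with a realizable model class, and from pushforward coverability with realizable weight and value classes. These bounds scale with the complexity of the assumed class. They give worst-case optimality, whereas we assume no class and give a relative guarantee.

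Our exploration rule is a version of curiosity as \emph{learning progress} \citep{schmidhuber1991,oudeyer2007}, and Theorem~\ref{thm:main} can be read as a finite-sample guarantee for that idea. Theorem~\ref{thm:freq} is a generalization bound for zero-shot RL \citep{touati2023}. It builds a model from policies alone, as do \citet{richens2025}, who recover individual transition probabilities from an agent that solves specially designed multi-step goals.

Finally, several of our tools are borrowed. Representing an MDP by random deterministic scenarios is due to \citet{kearns1999} and \citet{ng2000}. Our pushforward sketch combines the random grids of \citet{rust1997} with rejection sampling, and recursion on midpoints is in the spirit of \citet{savitch1970}. The entropy argument in Section~\ref{sec:explore} is an interactive form of the pinning lemma \citep{montanari2008,raghavendra2012}. Section~\ref{sec:freq} uses the reduction from inverse optimization to online learning of \citet{barmann2017}, with the dynamics in the role of the unknown objective.

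\section{Preliminaries}

We consider episodic MDPs with an action set $\cA$ of size $A$ and disjoint layers of states $\cS_1,\dots,\cS_{H+1}$, each of size at most $S$. One should think of $S$ as exponentially large. We take $\cS_1=\{s_1\}$, since a random start can be modeled by one extra step. A trajectory is $\tau=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$, and we write $\P(\tau)=\prod_{h}\P(s_{h+1}\mid s_h,a_h)$. An \emph{environment} $\cM$ is an MDP or a mixture of MDPs. In a mixture the component is redrawn in every episode, and $\P(\tau)$ denotes the average over components.

Policies may be randomized and history-dependent. We write $\pi(\tau)$ for the product of the action probabilities along $\tau$, so that an episode has law $\P^\pi(\tau)=\pi(\tau)\P(\tau)$. A \emph{reward} is any function $r$ from trajectories to $[0,1]$. This includes the usual sum of per-step rewards, divided by $H$. For any nonnegative function $z$ on trajectories, define
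\[
z[\pi,r]:=\sum_\tau \pi(\tau)\,z(\tau)\,r(\tau).
\]
The value of $\pi$ is then $V_\cM(\pi;r):=\P[\pi,r]$, and $V^\star_\cM(r):=\max_\pi V_\cM(\pi;r)$.

An \emph{$n$-episode learner} is any randomized procedure that plays at most $n$ episodes and outputs a policy. It may be tailored to a reward, to a prior or to earlier data, and it may use any function class. Logarithms are natural unless a base is shown, and $\Ent$ denotes Shannon entropy.

\paragraph{Total significance.}
For $s\in\cS_i$ and $s'\in\cS_j$ with $i<j$, let $\lambda(s'\mid s)$ be the largest probability with which a policy started at $s$ reaches $s'$. Let $\lambda(s'):=\lambda(s'\mid s_1)$.

\begin{definition}
The \emph{total significance} (coverability) and the \emph{pushforward coverability} of an MDP are
\[
C_{\mathrm{cov}}:=\max_{h\ge2}\sum_{s\in\cS_h}\lambda(s),
\qquad
C_{\mathrm{push}}:=\max_{h\le H}\sum_{s'\in\cS_{h+1}}\ \max_{s\in\cS_h,\,a\in\cA}\P(s'\mid s,a).
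\]
For an integer $C\ge1$, the class $\Mcov(C)$ consists of all MDPs with $C_{\mathrm{cov}}\le C$ and all their mixtures. The class $\Mpush(C)$ is defined in the same way.
\end{definition}

We always have $C_{\mathrm{cov}}\le C_{\mathrm{push}}\le S$. If each transition matrix has rank at most $d$, then $C_{\mathrm{push}}\le d$. Indeed, every row is a combination, with coefficients in $[-1,1]$, of the rows in a basis of maximal volume, and so it is dominated by their sum. This includes Block MDPs with $d$ latent states. If the observations also depend on an arbitrary exogenous process, then conditioning on that process leaves a Block MDP, so the environment still lies in $\Mpush(d)$.

\paragraph{Reward-free exploration.}
As in \citet{jin2020}, the agent collects a dataset $\cD$ of trajectories in an \emph{exploration phase}. In the \emph{planning phase} it is given a reward $r$ and must return a policy $\pihat_r$ without further interaction. In the \emph{Bayesian} setting, $\cM$ is drawn once from a known prior. The reward is arbitrary and may be chosen after inspecting $\cD$, but without further knowledge of $\cM$. In the \emph{prior-free} setting, $\cM$ is arbitrary, and the reward is drawn from a distribution that the agent can sample.

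\section{Main Results}

Fix $\epsilon\in(0,1)$ and one of the two classes. Let $N=\lceil C\log(2H/\epsilon)\rceil$, and set
\begin{equation}\label{eq:B}
B:=\begin{cases}
4C\,(18CH/\epsilon)^{2\lceil\log_2H\rceil}\,\big(A+\log(S+1)\big) & \text{for }\Mcov(C),\\[2pt]
HN\,\big(\log S+A\log(N+1)\big) & \text{for }\Mpush(C).
\end{cases}
\end{equation}
Our first theorem states that a bounded amount of exploration makes task-specific learning unnecessary for all tasks at once.

\begin{theorem}\label{thm:main}
For any prior supported on the class and any $n\ge1$, Algorithm~\ref{alg:explore} stops after at most $32\,nB/\epsilon^2$ episodes in expectation. Let $\cD$ be its dataset, let $\Pbar_\cD:=\E[\P\mid\cD]$, and let $\pihat_r$ maximize $\Pbar_\cD[\pi,r]$ over $\pi$. Then:
\begin{enumerate}
\item For every reward $r$ and every learner that plays $n$ further episodes and outputs a policy $\pi$,
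\[
\E\big[V_\cM(\pihat_r;r)\mid\cD\big]\ \ge\ \E\big[V_\cM(\pi;r)\mid\cD\big]-\epsilon .
\]
\item For every algorithm that plays $n$ further episodes, the law of its transcript given $\cD$ is within total variation $n\epsilon$ of the law of its transcript in the known environment $\Pbar_\cD$.
\end{enumerate}
\end{theorem}

The bound does not involve the entropy of the prior, and the algorithm does not need to know $C$.

Our second theorem needs no prior. Let $\Alg$ be any procedure that, given a reward, produces a policy for $\cM$. It may be an RL algorithm, or even an expert who knows $\cM$. Let $v(r)$ be the expected value of the policy that it produces for $r$.

\begin{theorem}\label{thm:freq}
The following hold for every $\cM$ in the class, with procedures that depend only on the class, on $\epsilon$, and (in the second part) on $T$.
\begin{enumerate}
\item Let $\rho$ be any distribution over rewards. After running $\Alg$ on $\lceil 64B/\epsilon^2\rceil$ rewards drawn from $\rho$, one can plan without further interaction so that, for a fresh $r\sim\rho$,
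\[
\E\big[v(r)-V_\cM(\pihat_r;r)\big]\le\epsilon .
\]
\item Let $r_1,\dots,r_T$ be chosen one at a time by a designer who knows $\cM$ and sees everything that has happened so far. With at most $64B/\epsilon^2$ runs of $\Alg$ in expectation, whatever $T$ is, one can answer each $r_t$ with a policy $\pihat_t$ so that
\[
\frac1T\sum_{t=1}^T\E\big[v(r_t)-V_\cM(\pihat_t;r_t)\big]\le\epsilon .
\]
\end{enumerate}
\end{theorem}

When the individual tasks are learnable, the relative guarantees immediately become absolute.

\begin{corollary}\label{cor:abs}
Let $\mathfrak M$ be a subset of the class and let $\cR$ be any set of rewards. Suppose that for each $r\in\cR$ there is an $n$-episode learner that is $\epsilon$-optimal in expectation on every $\cM\in\mathfrak M$. Then $\mathcal O(nB/\epsilon^2)$ exploration episodes in expectation suffice for either of the following guarantees.
\begin{enumerate}
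\item For any given prior on $\mathfrak M$: $\ \sup_{r\in\cR}\E[V^\star_\cM(r)-V_\cM(\pihat_r;r)\mid\cD]\le2\epsilon$.
\item For any given distribution on $\cR$ and every $\cM\in\mathfrak M$: $\ \E[V^\star_\cM(r)-V_\cM(\pihat_r;r)]\le2\epsilon$.
\end{enumerate}
\end{corollary}

For example, each reward may come with its own value class, and these classes may have nothing in common. The cost does not grow with $|\cR|$ or with the complexity of their union.

\paragraph{Algorithm overview.}
The algorithm behind Theorem~\ref{thm:main} has three steps:
\begin{enumerate}
\item look for an $n$-episode learner whose experience is expected to change our prediction of what its output policy does;
\item if there is one, run it, and repeat;
\item otherwise stop, and plan for each reward in the posterior predictive model.
\end{enumerate}
The stopping rule gives correctness almost directly. The difficulty is to show that the algorithm stops. Section~\ref{sec:sketch} gives the structural result that we need. Sections~\ref{sec:explore} and~\ref{sec:plan} analyze the two phases, and Section~\ref{sec:freq} proves Theorem~\ref{thm:freq}.

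\subsection{Sketches}\label{sec:sketch}

In the tabular setting, coverage is expressed by a data distribution that dominates the occupancy measure of every policy. We use the following notion in its place.

\begin{definition}\label{def:sketch}
A class of environments has \emph{$\delta$-sketches of size $B$} if there are a finite set $\cZ$ of nonnegative functions on trajectories with $\log|\cZ|\le B$, and a distribution $q_\cM$ on $\cZ$ for each $\cM$ in the class, such that for every policy $\pi$ and reward $r$,
\begin{align}
V_\cM(\pi;r)-\delta\ \le\ \E_{z\sim q_\cM}\,z[\pi,r]\ &\le\ V_\cM(\pi;r),\label{eq:bias}\\
\E_{z\sim q_\cM}\,z[\pi,1]^2\ &\le\ 2.\label{eq:var}
\end{align}
\end{definition}

The set $\cZ$ is common to the whole class. It is typically far smaller than any cover of the class, because a single sketch is not required to be accurate.

\begin{theorem}\label{thm:sketch}
Both $\Mcov(C)$ and $\Mpush(C)$ have $(\epsilon/2)$-sketches of the size $B$ given in~\eqref{eq:B}.
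\end{theorem}

The proof is in Appendix~\ref{app:sketch}. We outline the case of $\Mcov(C)$. Sampling states independently in each layer fails, because the sampled states need not be connected to each other. Expanding every action fails, because the number of states grows as $A^H$.

Instead, to represent the paths from $s$ to $s'$, we sample midpoints $y$ with probability proportional to $\lambda(y\mid s)\lambda(s'\mid y)$ and recurse on both halves. The variance of this step is governed by the ratio
\[
\frac{\sum_y\lambda(y\mid s)\,\lambda(s'\mid y)}{\lambda(s'\mid s)} .
\]
This ratio can be huge for particular pairs. We show that it is at most $\mathcal O((CH/\epsilon)^2)$ at every level of the recursion, once we discard a set of trajectories that is unlikely under \emph{every} policy. These trajectories play the role of the insignificant states of \citet{jin2020}.

We use the variance bound~\eqref{eq:var} through the following standard inequality.

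\begin{lemma}\label{lem:hel}
If $\E_qf^2\le w$ and $\E_{q'}f^2\le w$, then $|\E_{q'}f-\E_qf|\le2\sqrt{w\,\KL(q'\|q)}$.
\end{lemma}
\begin{proof}
Write $q'-q=(\sqrt{q'}-\sqrt q)(\sqrt{q'}+\sqrt q)$ and apply Cauchy--Schwarz. We have $\sum(\sqrt{q'}-\sqrt q)^2\le\KL(q'\|q)$ and $\sum f^2(\sqrt{q'}+\sqrt q)^2\le2\sum f^2(q'+q)\le4w$.
\end{proof}

\subsection{Exploration Phase}\label{sec:explore}

Given a dataset $\cD$, the law of the next episode under a policy $\pi$ is $\Pbar^\pi_\cD(\tau)=\pi(\tau)\Pbar_\cD(\tau)$. The posterior depends only on the observed trajectories, and not on how the policies were chosen. For a learner $\Alg$ that extends $\cD$ to $\cD'$ and outputs $\pi$, define its \emph{progress} as
\[
\Prog(\Alg\mid\cD):=\E\Big[\TV\big(\Pbar^{\pi}_{\cD'},\,\Pbar^{\pi}_{\cD}\big)\ \Big|\ \cD\Big].
\]
This can be computed from the prior and $\cD$, without any interaction.

\begin{algorithm}[h]
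\caption{Reward-free exploration by learning progress}\label{alg:explore}
\begin{algorithmic}[1]
\STATE \textbf{Input:} prior, budget $n$, accuracy $\epsilon$.
\STATE set $\cD\leftarrow\emptyset$.
\WHILE{some $n$-episode learner $\Alg$ has $\Prog(\Alg\mid\cD)>\epsilon$}
\STATE run $\Alg$ and add its trajectories to $\cD$.
\ENDWHILE
\STATE \textbf{Return:} dataset $\cD$.
\end{algorithmic}
\end{algorithm}

Progress differs from information gain about $\cM$. In a large state space, each of exponentially many episodes can reveal new parameters of $\cM$. Progress counts only what helps to predict \emph{another} episode, and the next lemma shows that this must run out.

\begin{lemma}\label{lem:stop}
The expected number of iterations of Algorithm~\ref{alg:explore} is at most $32B/\epsilon^2$.
\end{lemma}
\begin{proof}
Take the sketches of Theorem~\ref{thm:sketch}, and let $\qbar_\cD:=\E[q_\cM\mid\cD]$. Conditions~\eqref{eq:bias} and~\eqref{eq:var} are linear in the pair $(\P,q_\cM)$, so they also hold for the pair $(\Pbar_\cD,\qbar_\cD)$. Since $0\le z[\pi,r]\le z[\pi,1]$, Lemma~\ref{lem:hel} with $w=2$ gives, for any $\cD,\cD',\pi,r$,
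\[
\Pbar_{\cD'}[\pi,r]-\Pbar_\cD[\pi,r]
\ \le\ \frac\epsilon2+\E_{\qbar_{\cD'}}z[\pi,r]-\E_{\qbar_\cD}z[\pi,r]
\ \le\ \frac\epsilon2+\sqrt{8\,\KL(\qbar_{\cD'}\|\qbar_\cD)} .
\]
The maximum of the left side over $r$ is $\TV(\Pbar^\pi_{\cD'},\Pbar^\pi_\cD)$. The right side does not depend on $\pi$.

Now consider an iteration that extends $\cD$ to $\cD'$. Its progress exceeds $\epsilon$, so Jensen's inequality gives $\E[\KL(\qbar_{\cD'}\|\qbar_\cD)\mid\cD]\ge\epsilon^2/32$. Because $\E[\qbar_{\cD'}\mid\cD]=\qbar_\cD$, this expected divergence equals
\[
\Ent(\qbar_\cD)-\E\big[\Ent(\qbar_{\cD'})\mid\cD\big].
\]
The entropy always lies in $[0,B]$. Let $J$ be the number of iterations. Summing over the first $t$ of them gives $(\epsilon^2/32)\,\E[\min(J,t)]\le B$, and we let $t\to\infty$.
\end{proof}

The same bound holds starting from any dataset. Repeated use of Markov's inequality therefore shows that more than $k\lceil64B/\epsilon^2\rceil$ iterations occur with probability at most $2^{-k}$.

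\subsection{Planning Phase}\label{sec:plan}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each iteration uses at most $n$ episodes, so Lemma~\ref{lem:stop} gives the sample complexity. When the algorithm stops, every $n$-episode learner has progress at most $\epsilon$.

For the first claim, suppose that a learner extends $\cD$ to $\cD'$ and outputs $\pi$. Conditioning on $\cD'$ and $\pi$,
\[
\E[V_\cM(\pi;r)\mid\cD]
=\E\big[\Pbar_{\cD'}[\pi,r]\mid\cD\big]
\le\E\big[\Pbar_{\cD}[\pi,r]\mid\cD\big]+\epsilon
\le\Pbar_\cD[\pihat_r,r]+\epsilon .
\]
The last expression equals $\E[V_\cM(\pihat_r;r)\mid\cD]+\epsilon$.

For the second claim, couple the real run and the simulated run one episode at a time, with the same internal randomness. Suppose they agree before episode $i$. Let $\cD_i$ be the real data at that point and let $\pi_i$ be the next policy. The two next episodes have laws $\Pbar^{\pi_i}_{\cD_i}$ and $\Pbar^{\pi_i}_\cD$, and we couple them optimally. The probability of a first disagreement at episode $i$ is then at most the progress of the learner that plays the first $i-1$ episodes and outputs $\pi_i$. This is at most $\epsilon$, and we sum over $i$.
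\end{proof}

\subsection{Removing the Prior}\label{sec:freq}

We now replace the posterior by an explicit distribution over sketches. Let
\[
\cQ:=\big\{q\in\Delta(\cZ):\ \E_q\,z[\pi,1]^2\le2\ \text{ for all }\pi\big\}.
\]
This set is closed and convex, and it contains $q_\cM$. For $q\in\cQ$, let $\plan(q,r)$ be a policy maximizing $\E_q\,z[\pi,r]$. Algorithm~\ref{alg:freq} moves $q$ toward sketches under which the policy found by $\Alg$ does better than its own plan. It uses only the policies that $\Alg$ returns.

\begin{algorithm}[h]
\caption{Learning a model from solved tasks}\label{alg:freq}
\begin{algorithmic}[1]
\STATE \textbf{Input:} sketch set $\cZ$, step size $\eta=\epsilon/16$.
\FOR{$t=1,2,\dots$}
\STATE let $q_t$ maximize $W_t(q):=\Ent(q)+\eta\sum_{i<t}\E_qf_i$ over $q\in\cQ$.
\STATE receive a reward $r_t$, and set $\pihat_t\leftarrow\plan(q_t,r_t)$.
\STATE run $\Alg$ on $r_t$ to obtain a policy $\pi_t$.
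\STATE set $f_t(z)\leftarrow z[\pi_t,r_t]-z[\pihat_t,r_t]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:regret}
For every $\cM$ in the class, every sequence of pairs $(r_t,\pi_t)$ and every $J\ge0$,
\[
\sum_{t=1}^J\big(V_\cM(\pi_t;r_t)-V_\cM(\pihat_t;r_t)\big)\ \le\ \frac{16B}{\epsilon}+\frac{3\epsilon}{4}\,J .
\]
\end{lemma}
\begin{proof}
Up to an additive constant, $W_t(q)=-\KL(q\|p_t)$ with $p_t\propto\exp(\eta\sum_{i<t}f_i)$. The minimizer $q_t$ of $\KL(\cdot\|p_t)$ over a closed convex set satisfies $\KL(q\|p_t)\ge\KL(q\|q_t)+\KL(q_t\|p_t)$ for all $q$ in the set \citep{csiszar1975}. With $k_t:=\KL(q_{t+1}\|q_t)$, this gives $W_t(q_{t+1})\le W_t(q_t)-k_t$.

Next, $f_t^2\le z[\pi_t,1]^2+z[\pihat_t,1]^2$, so $\E_qf_t^2\le4$ on $\cQ$. Also $\E_{q_t}f_t\le0$, by the choice of $\pihat_t$. Lemma~\ref{lem:hel} thus gives $\E_{q_{t+1}}f_t\le4\sqrt{k_t}$, and
\[
W_{t+1}(q_{t+1})\ \le\ W_t(q_t)-k_t+4\eta\sqrt{k_t}\ \le\ W_t(q_t)+4\eta^2 .
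\]
Since $W_1(q_1)\le B$ and $\Ent(q_\cM)\ge0$, we obtain
\[
\eta\sum_{t=1}^J\E_{q_\cM}f_t\ \le\ W_{J+1}(q_\cM)\ \le\ W_{J+1}(q_{J+1})\ \le\ B+4\eta^2J .
\]
By~\eqref{eq:bias}, $\E_{q_\cM}f_t\ge V_\cM(\pi_t;r_t)-V_\cM(\pihat_t;r_t)-\epsilon/2$. Substituting $\eta=\epsilon/16$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:freq}]
For the first part, run Algorithm~\ref{alg:freq} on $J=\lceil64B/\epsilon^2\rceil$ independent rewards from $\rho$. Given a new reward $r$, return $\plan(q_t,r)$ for a uniformly random $t\le J$. The model $q_t$ is independent of $r_t$. Hence the expected gap on the new reward is $1/J$ times the expectation of the sum in Lemma~\ref{lem:regret}, and this is at most $\epsilon$.

For the second part, let $p=64B/(\epsilon^2T)$. If $p\ge1$, run $\Alg$ on every reward and return its output. Otherwise, answer each reward by planning in the current model. Then, with probability $p$, run $\Alg$ on that reward and make one update of Algorithm~\ref{alg:freq}. The expected number of runs is $pT=64B/\epsilon^2$. Each coin is independent of the current reward and answer, so Lemma~\ref{lem:regret}, applied to the selected rounds, gives
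\[
p\sum_{t=1}^T\E\big[v(r_t)-V_\cM(\pihat_t;r_t)\big]\ \le\ \frac{16B}{\epsilon}+\frac{3\epsilon}4\,pT\ =\ \epsilon\,pT.\qedhere
\]
\end{proof}

\section{Lower Bounds}

We first show that the overhead for $\Mpush(C)$ is optimal at constant accuracy, up to logarithmic factors.

\begin{theorem}\label{thm:lb}
Let $C\ge2$ be a power of two, $A\ge4$ even, $H\ge2\log_2C$ and $n\ge4$. There are a prior over MDPs with $C_{\mathrm{push}}\le C+2$ and $S\le Cn$, and a distribution over rewards, with the following properties.
\begin{enumerate}
\item For each reward, an $n$-episode learner has expected value at least $0.99$ on every MDP in the support.
\item If the MDP and the reward are drawn independently, then any reward-free algorithm with expected value at least $0.89$ collects at least $nCAH/128$ episodes in expectation.
\end{enumerate}
\end{theorem}

The theorem averages over both the MDP and the reward, so it applies to both of our settings, with $\epsilon=0.1$. The construction contains $\Omega(CAH)$ independent prediction problems. Each needs $\Omega(n)$ examples, and an episode yields an example for only one of them.

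We next show that our two settings cannot be merged into a single worst-case guarantee.

\begin{theorem}\label{thm:both}
For every $H\ge4$ there are a family of MDPs with $A=2$, $C_{\mathrm{push}}=2$ and $\log S=\mathcal O(H)$, and a family of goal-reaching rewards, with the following properties.
\begin{enumerate}
\item For each reward, a one-episode learner finds an optimal policy in every MDP of the family.
\item Any reward-free algorithm that collects at most $2^{H-4}$ episodes has expected suboptimality at least $1/3$ for some MDP and some reward.
\end{enumerate}
\end{theorem}

The reason is that a reward chosen with knowledge of the environment can reveal how to explore it. In the construction, the name of the goal is the key to a combination lock. Both proofs are in Appendix~\ref{app:lb}.

\section{Conclusion}

We have shown that the significance of states, summed over a layer, controls the price of reward-free exploration in state spaces of any size. No function class has to be shared between tasks. If either the environment or the task is drawn from a distribution, then a bounded amount of exploration does as well as learning each task separately.

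Two questions stand out. First, does $\Mcov(C)$ have sketches of size polynomial in $C,H,A,\log S$ and $1/\epsilon$? By our reductions, this would make all of our bounds polynomial. Second, is there a computationally efficient version for natural subclasses, given an oracle for fitting generative models? Our algorithms manipulate posteriors, or distributions over exponentially many sketches.

\appendix

\section{Proof of Theorem~\ref{thm:sketch}}\label{app:sketch}

Throughout, $\delta=\epsilon/2$. It suffices to treat MDPs. For a mixture, we draw a component and then its sketch, and conditions~\eqref{eq:bias} and~\eqref{eq:var} follow by averaging.

\subsection{Bounded Total Significance}

Fix an MDP with $C_{\mathrm{cov}}\le C$, and let $\kappa:=\lceil2CH/\delta\rceil$.

Starting from $[1,H+1]$, recursively split each interval $[i,j]$ with $j-i\ge2$ at its midpoint $m=\lfloor(i+j)/2\rfloor$. We call these the \emph{split intervals}. There are $H-1$ of them, each layer $2,\dots,H$ is the midpoint of exactly one, and the recursion has depth at most $L:=\lceil\log_2H\rceil$.

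A \emph{segment} on $[i,j]$ is a sequence $\sigma=(s_i,a_i,\dots,a_{j-1},s_j)$. We define $\P(\sigma)$ as for trajectories, and likewise $\pi(\sigma)$ for a history-dependent policy $\pi$ that starts at step $i$.

\paragraph{Step 1: discarding unlikely trajectories.}
For a state $s$ before layer $j$, let $c_j(s):=\sum_{s'\in\cS_j}\lambda(s'\mid s)$. Consider a split interval $[i,j]$ with midpoint $m$.
\begin{itemize}
\item A state $y\in\cS_m$ is \emph{tame} if $c_j(y)\le\kappa$.
\item A pair $(s,s')\in\cS_i\times\cS_j$ is \emph{tame} if
\[
\Lambda(s,s'):=\sum_{y\in\cS_m\text{ tame}}\lambda(y\mid s)\,\lambda(s'\mid y)\ \le\ \kappa^2\,\lambda(s'\mid s).
\]
\end{itemize}
A segment is \emph{tame} if, for every split interval that it contains, both its midpoint state and its pair of endpoints are tame.

\begin{lemma}\label{lem:tame}
Under every policy, the trajectory is tame with probability at least $1-\delta$.
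\end{lemma}
\begin{proof}
Fix $\pi$ and layers $i<j$. One way to reach $s'\in\cS_j$ is to follow $\pi$ until step $i$ and then act optimally. Hence $\E_\pi\,\lambda(s'\mid s_i)\le\lambda(s')$. Summing over $s'$ gives
\begin{equation}\label{eq:inherit}
\E_\pi\,c_j(s_i)\le C .
\end{equation}

Now fix a split interval $[i,j]$ with midpoint $m$. By~\eqref{eq:inherit} and Markov's inequality, $s_m$ fails to be tame with probability at most $C/\kappa$.

Given any history that ends at $s_i=s$, the probability that $s_j=s'$ is at most $\lambda(s'\mid s)$. If $(s,s')$ is not tame, this is less than $\Lambda(s,s')/\kappa^2$. So the conditional probability that $(s_i,s_j)$ is not tame is at most
\[
\frac1{\kappa^2}\sum_{s'}\Lambda(s,s')
=\frac1{\kappa^2}\sum_{y\text{ tame}}\lambda(y\mid s)\,c_j(y)
\le\frac{c_m(s)}{\kappa}.
\]
By~\eqref{eq:inherit}, its expectation is at most $C/\kappa$. A union bound over the split intervals gives total probability at most $2CH/\kappa\le\delta$.
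\end{proof}

\paragraph{Step 2: bridges.}
Let $[i,j]$ be an interval of the recursion, and let $s\in\cS_i$ and $s'\in\cS_j$ satisfy $\lambda(s'\mid s)>0$. We define a random nonnegative function $\beta$ on the segments from $s$ to $s'$, which we call a \emph{bridge}.

If $j=i+1$, let $\beta(s,a,s')$ be a Bernoulli variable with mean $\P(s'\mid s,a)/\lambda(s'\mid s)$, independently for each action $a$.

Otherwise, create $4\kappa^2$ independent \emph{slots}. If $(s,s')$ is not tame, all slots are empty. If it is tame, a slot holds the tame state $y\in\cS_m$ with probability
\[
p(y):=\frac{\lambda(y\mid s)\,\lambda(s'\mid y)}{\kappa^2\,\lambda(s'\mid s)},
\]
and is empty with the remaining probability. Tameness of the pair ensures that $\sum_yp(y)\le1$. For a slot that holds $y$, draw independent bridges $\beta_1$ from $s$ to $y$ and $\beta_2$ from $y$ to $s'$. The slot assigns weight $\beta_1(\sigma_1)\beta_2(\sigma_2)$ to each concatenation $\sigma_1\sigma_2$ through $y$, and zero to all other segments. An empty slot assigns zero to every segment. The bridge $\beta$ is $1/4$ times the sum of the weights over all slots.

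In the next lemma, $\beta[\pi,g]$ and $\P[\pi,g]$ are defined as for trajectories, with sums over the segments from $s$ to $s'$. We allow a general function $g$ so that the induction can handle history-dependent policies.

\begin{lemma}\label{lem:bridge}
For every segment $\sigma$ from $s$ to $s'$, every policy $\pi$ and every nonnegative function $g$ on such segments,
\[
\E\,\beta(\sigma)=\frac{\P(\sigma)\,\one\{\sigma\text{ is tame}\}}{\lambda(s'\mid s)},
\qquad
\E\,\beta[\pi,g]^2\le\frac{2\,\P[\pi,g^2]}{\lambda(s'\mid s)} .
\]
\end{lemma}
\begin{proof}
We use induction on $j-i$, and write $\lambda=\lambda(s'\mid s)$.

Suppose $j=i+1$. The first claim is the definition. For the second, Jensen's inequality over the action and $\beta\in\{0,1\}$ give $\beta[\pi,g]^2\le\beta[\pi,g^2]$, whose mean is $\P[\pi,g^2]/\lambda$.

Suppose $j-i\ge2$. If $(s,s')$ is not tame, both claims are trivial, so assume that it is. Let $\sigma=\sigma_1\sigma_2$ pass through $y\in\cS_m$. If $y$ is not tame or $p(y)=0$, both sides of the first claim vanish. Otherwise, by induction,
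\[
\E\,\beta(\sigma)
=\kappa^2\,p(y)\cdot\frac{\P(\sigma_1)\one\{\sigma_1\text{ tame}\}}{\lambda(y\mid s)}\cdot\frac{\P(\sigma_2)\one\{\sigma_2\text{ tame}\}}{\lambda(s'\mid y)}
=\frac{\P(\sigma)\one\{\sigma\text{ tame}\}}{\lambda}.
\]

For the second claim, write $\beta[\pi,g]=\frac14\sum_{\ell=1}^{4\kappa^2}X_\ell$, where the $X_\ell$ are the independent and identically distributed contributions of the slots. Condition on the first slot holding $y$. Let $\pi_{\sigma_1}$ denote the continuation of $\pi$ after $\sigma_1$. Then
\[
X_1=\sum_{\sigma_1}\pi(\sigma_1)\,\beta_1(\sigma_1)\;\beta_2\big[\pi_{\sigma_1},\,g(\sigma_1\,\cdot)\big].
\]
Define $G(\sigma_1)\ge0$ by $G(\sigma_1)^2=\P[\pi_{\sigma_1},g(\sigma_1\,\cdot)^2]$, a sum over the segments from $y$ to $s'$. Condition on $\beta_1$ as well. Minkowski's inequality and the induction hypothesis for $\beta_2$ give
\[
\sqrt{\E[X_1^2\mid y,\beta_1]}
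\ \le\ \sum_{\sigma_1}\pi(\sigma_1)\beta_1(\sigma_1)\sqrt{\frac{2}{\lambda(s'\mid y)}}\;G(\sigma_1)
\ =\ \sqrt{\frac{2}{\lambda(s'\mid y)}}\;\beta_1[\pi,G].
\]
Squaring, and applying the induction hypothesis to $\beta_1$ and $G$,
\[
\E[X_1^2\mid y]\ \le\ \frac{4\sum_{\sigma_1}\pi(\sigma_1)\P(\sigma_1)G(\sigma_1)^2}{\lambda(y\mid s)\,\lambda(s'\mid y)}
\ =\ \frac{4\,\P[\pi,\,g^2\one\{s_m=y\}]}{\lambda(y\mid s)\,\lambda(s'\mid y)} .
\]
Multiplying by $p(y)$ and summing over $y$ gives $\E X_1^2\le4\,\P[\pi,g^2]/(\kappa^2\lambda)$. Therefore
\[
\mathrm{Var}\big(\beta[\pi,g]\big)\ \le\ \frac{4\kappa^2}{16}\,\E X_1^2\ \le\ \frac{\P[\pi,g^2]}{\lambda}.
\]
Finally, $\P[\pi,1]$ is the probability that $\pi$ reaches $s'$ from $s$, which is at most $\lambda$. The first claim and Cauchy--Schwarz then give
\[
\big(\E\,\beta[\pi,g]\big)^2\le\frac{\P[\pi,g]^2}{\lambda^2}\le\frac{\P[\pi,1]\,\P[\pi,g^2]}{\lambda^2}\le\frac{\P[\pi,g^2]}{\lambda}.
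\]
Adding the last two displays proves the second claim.
\end{proof}

\paragraph{Step 3: the sketch.}
Create $2C$ independent slots. Each holds $s'\in\cS_{H+1}$ with probability $\lambda(s')/C$, and is otherwise empty. For each slot that holds some $s'$, draw an independent bridge from $s_1$ to $s'$. Let $z$ be half the sum of these bridges.

By Lemma~\ref{lem:bridge}, $\E\,z(\tau)=\P(\tau)\one\{\tau\text{ is tame}\}$. Together with Lemma~\ref{lem:tame}, this gives~\eqref{eq:bias}. In particular $\E\,z[\pi,1]\le1$. Moreover,
\[
\mathrm{Var}\big(z[\pi,1]\big)\ \le\ \frac{2C}{4}\sum_{s':\,\lambda(s')>0}\frac{\lambda(s')}{C}\cdot\frac{2\,\P^\pi(s_{H+1}=s')}{\lambda(s')}\ =\ 1,
\]
which gives~\eqref{eq:var}.

\paragraph{Step 4: counting.}
The weights $1/2$ and $1/4$ do not depend on the MDP. So $z$ is determined by the contents of the slots and by the $A$ bits of each one-step bridge, and we let $\cZ$ be the set of all functions that arise in this way.

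If every slot is filled, there are at most $2C(8\kappa^2)^d$ bridges at depth $d$, and at most $4C(8\kappa^2)^L$ bridges in all. There are no more slots than bridges, and each slot has at most $S+1$ possible contents. Since $\kappa\le3CH/\delta$, we have $8\kappa^2\le(9CH/\delta)^2=(18CH/\epsilon)^2$. Hence
\[
\log|\cZ|\ \le\ 4C\,(18CH/\epsilon)^{2L}\big(A+\log(S+1)\big),
\]
which proves the theorem for $\Mcov(C)$. \qed

\subsection{Bounded Pushforward Coverability}

Fix an MDP with $C_{\mathrm{push}}\le C$. Let $\nu_{h+1}$ be the distribution on $\cS_{h+1}$ proportional to $\max_{s,a}\P(\cdot\mid s,a)$. Then $\P(s'\mid s,a)\le C\nu_{h+1}(s')$ for all $s\in\cS_h$, $a$ and $s'$.

We build a random layered graph. Layer $1$ has a single node, labeled $s_1$. Each layer $h\ge2$ has $N=\lceil C\log(H/\delta)\rceil$ ordered nodes, whose labels are drawn independently from $\nu_h$. Consider a node with label $s$ in layer $h\le H$, and an action $a$. For this pair, independently accept each node of layer $h+1$ with probability $\P(s'\mid s,a)/(C\nu_{h+1}(s'))$, where $s'$ is the label of that node. Add an edge marked $a$ to the first accepted node, if there is one.

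Let $z(\tau)=1$ if following the actions of $\tau$ from the first node produces the states of $\tau$ as labels, and let $z(\tau)=0$ otherwise. Then $z[\pi,1]$ is the probability that $\pi$, run in this graph, never meets a missing edge. So $z[\pi,1]\le1$, which gives~\eqref{eq:var}.

Condition on the graph up to layer $h$, and fix a node with label $s$ in that layer and an action $a$. Independently, each node of layer $h+1$ is accepted and has label $s'$ with probability $\P(s'\mid s,a)/C$. So the edge exists and leads to the label $s'$ with probability $\gamma\,\P(s'\mid s,a)$, where $\gamma=1-(1-1/C)^N\ge1-\delta/H$. It follows that $\E\,z(\tau)=\gamma^H\P(\tau)$ with $1-\delta\le\gamma^H\le1$, which gives~\eqref{eq:bias}.

The graph is specified by $HN$ labels and at most $HNA$ edges, each with $N+1$ possibilities. Hence $\log|\cZ|\le HN(\log S+A\log(N+1))$. \qed

\section{Proofs of the Lower Bounds}\label{app:lb}

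\subsection{Proof of Theorem~\ref{thm:lb}}

\paragraph{Transitions.}
Let $m=\lfloor n/4\rfloor$ and $A'=(A-2)/2$. Each layer after the first contains the states $(c,x)$, with a \emph{lane} $c\in\{0,\dots,C-1\}$ and a \emph{context} $x\in[m]$. It also contains two absorbing states, \textsf{win} and \textsf{lose}. The initial state is in lane $0$.

There are two \emph{move} actions $a\in\{0,1\}$. They lead from lane $c$ to lane $(2c+a)\bmod C$, with a fresh uniform context. Thus any lane can be reached at any step $h>\log_2C$.

The other actions are \emph{probes} $(k,b)\in[A']\times\{0,1\}$. At a step $h>\log_2C$, playing $(k,b)$ in state $(c,x)$ leads to \textsf{win} if $b=f_{h,c,k}(x)$, and to \textsf{lose} otherwise. Earlier probes lead to \textsf{lose}. Under the prior, all the bits $f_{h,c,k}(x)$ are independent and uniform. We have $C_{\mathrm{push}}\le C+2$ and $S=Cm+2\le Cn$.

\paragraph{Rewards.}
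A task is a triple $i=(h,c,k)$ with $\log_2C<h\le H$, and tasks are drawn uniformly. Their number is $I=(H-\log_2C)\,CA'\ge CAH/8$. The reward $r_i$ pays $1/2$ for playing a probe with index $k$ in lane $c$ at step $h$, and a further $1/2$ for ending in \textsf{win}.

\paragraph{The reward-aware learner.}
For task $i$, play the designated probe in each of $n$ episodes. This reveals $f_i(x)$ for every context that is seen. A fresh context is unseen with probability $(1-1/m)^n\le e^{-4}$. So the resulting policy has expected value at least $1-e^{-4}/2\ge0.99$.

\paragraph{Reward-free algorithms.}
Suppose that the algorithm collects $K$ episodes. Each episode contains at most one probe, so it reveals at most one bit. Let $u_i$ be the number of revealed bits of $f_i$, so that $\sum_iu_i\le K$. Given the data, the remaining bits are still independent and uniform.

Fix the data and the task $i=(h,c,k)$, and run the returned policy. If it does not play the designated probe, it earns at most $1/2$. If it plays this probe at an unrevealed context, it earns $3/4$ in expectation. The context at step $h$ is uniform, so the policy plays this probe at a revealed context with probability at most $u_i/m$. Its expected value is therefore at most $3/4+u_i/(4m)$.

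Averaging over the task and the data, the expected value is at most $3/4+\E[K]/(4mI)$. For this to be at least $0.89$, we need $\E[K]\ge mI/2$. Since $m\ge n/8$, this gives $\E[K]\ge nCAH/128$. \qed

\subsection{Proof of Theorem~\ref{thm:both}}

We use a combination lock with uninformative observations, as in \citet{krishnamurthy2016}.

\paragraph{Construction.}
Let $m=H4^H$. An instance consists of a key $\theta\in\{0,1\}^{H-1}$, a bit $b$, and a partition of each of the layers $2,\dots,H$ into $m$ \emph{good} and $m$ \emph{bad} states. The initial state is good.

At a step $h<H$, action $\theta_h$ in a good state leads to a uniformly random good state. Every other choice leads to a uniformly random bad state. The last layer contains a state \textsf{lose} and one goal state $\mathsf{goal}_{\theta'}$ for each $\theta'\in\{0,1\}^{H-1}$. At step $H$, action $b$ in a good state leads to $\mathsf{goal}_\theta$, and every other choice leads to \textsf{lose}. Thus $C_{\mathrm{push}}=2$ and $\log S=\mathcal O(H)$. The reward $r_{\theta'}$ is the indicator of ending in $\mathsf{goal}_{\theta'}$.

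\paragraph{The reward-aware learner.}
Given $r_{\theta'}$, play the action sequence $(\theta',0)$ once. Return this sequence if it reaches the goal, and return $(\theta',1)$ otherwise. If $\theta'=\theta$, the returned policy has value $1$. If $\theta'\ne\theta$, every policy has value $0$. In both cases the policy is optimal.

\paragraph{Reward-free algorithms.}
Draw $\theta$, $b$ and the partitions uniformly at random. Let the algorithm explore for at most $K=2^{H-4}$ episodes, give it the reward $r_\theta$, and run its policy for one more episode. We may generate the partitions lazily: whenever a state is visited for the first time, it receives a uniformly random unused label of its layer.

Consider the following two events. The first is that some exploration episode begins with the actions $\theta$. The second is that some state in layers $2,\dots,H$ is visited twice during these episodes. Until one of them occurs, the interaction up to the final action can be coupled with an ideal one. In the ideal interaction, every label in layers $2,\dots,H$ is a uniformly random unused one, and every exploration episode ends in \textsf{lose}.

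In the ideal interaction, the exploration is independent of $\theta$, so the first event has probability at most $K2^{-(H-1)}=1/8$. In each layer, the $t$-th episode repeats an earlier state with probability at most $(t-1)/m$. So the second event has probability at most $H(K+1)^2/(2m)\le1/128$. Moreover, the final action of the ideal interaction is independent of $b$.

The returned policy therefore has expected value at most $1/2+1/8+1/128<2/3$, while the optimal value is $1$. Hence on some instance, with the reward $r_\theta$, the expected suboptimality is at least $1/3$. \qed

\end{document}
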